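\documentclass[journal, letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{A Direct Proof of the Convergence Time of Drift-Plus-Penalty without Queue Bounds or Stationary Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Neely's convergence time theorem for the drift-plus-penalty algorithm: If a stochastic optimization problem with time average constraints has a Lagrange multiplier, then the algorithm is within $O(\epsilon)$ of optimality and feasibility after $1/\epsilon^2$ slots. The algorithm is compared directly with an arbitrary feasible competitor, which is fed the upcoming random events in reverse order. Moving the center of the Lyapunov function then gives one inequality, from which the objective bound and all constraint bounds follow by substitution. The proof is self-contained. It uses no optimal stationary policy, no dual function, and no estimate of queue growth.
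\end{abstract}

\section{Introduction}

Let $\omega(0), \omega(1), \omega(2), \ldots$ be independent and identically distributed (i.i.d.) \emph{random events} with values in an arbitrary space $\Omega$, and let $K$ be a positive integer. On slot $t$, a controller sees $\omega(t)$ and responds with a \emph{decision vector} $y(t) = (y_0(t), \ldots, y_K(t))$ taken from a set $\script{Y}(\omega(t)) \subseteq \mathbb{R}^{K+1}$. An \emph{algorithm} is a sequence of measurable rules that compute $y(t)$ from $\omega(0), \ldots, \omega(t)$ and a private random seed that is independent of the events. An overbar denotes the expected average of a process over its first $t>0$ slots:
\[ \overline{y}_k(t) = \frac{1}{t}\sum_{\tau=0}^{t-1}\expect{y_k(\tau)} \]
For given real numbers $c_1, \ldots, c_K$, the problem is:
\begin{eqnarray}
\mbox{Minimize:} & \limsup_{t\rightarrow\infty} \overline{y}_0(t) \label{eq:p1} \\
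\mbox{Subject to:} & \limsup_{t\rightarrow\infty} \overline{y}_k(t) \leq c_k \:\: \forall k \geq 1 \label{eq:p2} \\
& y(t) \in \script{Y}(\omega(t)) \:\: \forall t \geq 0 \label{eq:p3}
\end{eqnarray}
Call an algorithm \emph{feasible} if it meets \eqref{eq:p2}-\eqref{eq:p3}. At least one such algorithm is assumed to exist, and $y_0^{opt}$ denotes the infimum of \eqref{eq:p1} over all of them.

The \emph{drift-plus-penalty} algorithm \cite{sno} treats this problem without knowing the distribution of the events. Theorem 1 of Neely \cite{neely} states that if a Lagrange multiplier exists, then running this algorithm with parameter $V=1/\epsilon$ ensures, for every $t \geq 1/\epsilon^2$:
\begin{eqnarray}
\overline{y}_0(t) &\leq& y_0^{opt} + O(\epsilon) \label{eq:goal1} \\
\overline{y}_k(t) &\leq& c_k + O(\epsilon) \:\: \forall k \in \{1, \ldots, K\} \label{eq:goal2}
\end{eqnarray}
No Slater condition is required.

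\subsection{Contributions of this paper}

This paper proves \eqref{eq:goal1}-\eqref{eq:goal2} for the same algorithm, the same assumptions, and the same range of $t$. The proof in \cite{neely} has three stages. The middle stage, a telescoping drift inequality, is kept. The other two are replaced.

The first stage of \cite{neely} builds a benchmark. It shows that the achievable averages form a convex and bounded set, imports from \cite{sno} the theorem that \eqref{eq:p1}-\eqref{eq:p3} is equivalent to a static program over the closure of this set, extracts an optimal point by compactness, and approaches that point by stationary randomized policies. Here the benchmark is any feasible algorithm, run on the events in reverse order (Lemma \ref{lem:compare}). The only probabilistic tool is the product rule for expectations of independent random variables.

The last stage of \cite{neely} treats the constraints. It bounds violation by queue size, bounds the objective from below in terms of queue size, feeds this back into the drift inequality, applies the Cauchy-Schwarz and Jensen inequalities, and solves a quadratic inequality. Here this stage is a single subtraction (Section \ref{section:violations}).

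Nothing is lost in the process. Section \ref{section:explicit} recovers the explicit violation bound of \cite{neely} in a slightly sharper form. Section \ref{section:equality} covers the variant for equality constraints, whose analysis is omitted in \cite{neely}.

\subsection{Applications}

In a typical network application, $y_0(t)$ is the energy spent on slot $t$, and $y_k(t)$ is the traffic that arrives for user $k$ minus the service offered to that user. With $c_k=0$, the problem asks for the cheapest schedule that keeps up with demand \cite{sno}. When there is no randomness, the model includes convex and linear programs (Section \ref{section:convex}).

\subsection{Prior work}

The closest work is \cite{neely}. Its route through queue bounds is reused by Yu and Neely \cite{yu-neely} for strongly convex programs. For deterministic problems, drift-plus-penalty is the dual subgradient method with primal averaging, for which rates were given by Nedi\'c and Ozdaglar \cite{nedic} under a Slater condition. A recent deterministic analysis by Prakhya, Wang, and Yurtsever \cite[Proposition 6]{prakhya} assumes only that a multiplier exists, and again ends with Cauchy-Schwarz and a quadratic inequality.

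Two ideas used below are borrowed. The first is to measure drift from an arbitrary center. This is the standard estimate for projected subgradient steps, in the form used by Zinkevich \cite{zinkevich} to bound regret. Huang and Neely \cite{huang} study the distance of the queues from a scaled Lagrange multiplier. The second idea is to detect constraint violation by testing with a vector larger than the multiplier. This appears in Beck \cite[Theorem 3.60 and Section 8.5]{beck} and in Xu \cite[Lemma 3.2]{xu}. Those arguments choose the test vector according to the observed violations and work with positive parts. The fixed vector $\mu + e_k$ used here is a stripped-down form of Xu's choice.

The inequality in Lemma \ref{lem:compare} is also known. It is usually obtained from optimal stationary policies \cite{sno}\cite{neely}. Another route, used by Balseiro, Lu, and Mirrokni \cite{balseiro} for online allocation with hard budgets, introduces a dual function, conditions on the history, and applies weak duality. That work also combines the result with a regret bound at a chosen test vector. The reversed run used here avoids both routes, along with the need to check that a dual function is well defined for abstract sets $\script{Y}(\omega)$. It can be viewed as an explicit form of the observation in \cite{sno} that one slot of any algorithm can be imitated without looking at the past. The contribution of this paper is this direct comparison, together with the short proof that results when it is joined to the two ideas above.

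\section{Algorithm and drift analysis}

\subsection{Boundedness and compactness assumptions}

The standing assumptions are those of \cite{neely}. Each set $\script{Y}(\omega)$ is compact, so that linear functions attain their minimum on it. The moments $\expect{|y_0(t)|}$ and $\expect{y_k(t)^2}$, for $k \geq 1$, are bounded uniformly over all slots and all algorithms. In particular, $y_0^{opt}$ is finite. Define the \emph{excess vector}:
\[ u(t) = (y_1(t) - c_1, \ldots, y_K(t) - c_K) \]
and let $B$ be a finite constant such that every algorithm has:
\begin{equation} \label{eq:B}
\tfrac{1}{2}\expect{\norm{u(t)}^2} \leq B \:\: \forall t \geq 0
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm.

\subsection{The drift-plus-penalty algorithm}

The algorithm has a parameter $V>0$ and keeps a vector of \emph{virtual queues} $Q(t) = (Q_1(t), \ldots, Q_K(t))$, starting from $Q(0)=0$. On slot $t$ it does the following:
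\begin{itemize}
\item Select $y(t) \in \script{Y}(\omega(t))$ with the smallest value of:
\begin{equation} \label{eq:choice}
Vy_0(t) + Q(t)\cdot u(t)
\end{equation}
\item For each $k \in \{1, \ldots, K\}$, set:
\begin{equation} \label{eq:update}
Q_k(t+1) = \max[Q_k(t) + u_k(t), 0]
\end{equation}
\end{itemize}
The expression \eqref{eq:choice} differs from the one in \cite{neely} by the term $\sum_k Q_k(t)c_k$, which does not affect the selection. From now on, $y(t)$, $u(t)$, and $Q(t)$ refer to this algorithm. Since $|Q_k(t)| \leq \sum_{\tau<t}|u_k(\tau)|$, all expectations below are finite.

\subsection{Comparison with a feasible algorithm}

\begin{lem} \label{lem:compare}
For every slot $\tau \geq 0$:
\begin{equation} \label{eq:compare}
\expect{Vy_0(\tau) + Q(\tau)\cdot u(\tau)} \leq Vy_0^{opt}
\end{equation}
\end{lem}

\begin{IEEEproof}
Take any feasible algorithm, and call its decisions $y^*(0), y^*(1), \ldots$. Fix an integer $s \geq 0$. Run this algorithm for $s+1$ slots, with an independent seed, on the reversed input:
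\[ \omega(\tau+s), \: \omega(\tau+s-1), \: \ldots, \: \omega(\tau) \]
Let $z=(z_0, \ldots, z_K)$ be its last decision. The last input is $\omega(\tau)$, so $z \in \script{Y}(\omega(\tau))$. Since $y(\tau)$ minimizes \eqref{eq:choice} over this set:
\[ Vy_0(\tau) + Q(\tau)\cdot u(\tau) \leq Vz_0 + \sum_{k=1}^K Q_k(\tau)(z_k - c_k) \]
The reversed input is still i.i.d., so $z$ has the same distribution as $y^*(s)$. It contains no event from before slot $\tau$, so $z$ is independent of $Q(\tau)$. Hence, the left side of \eqref{eq:compare} is at most:
\[ V\expect{y_0^*(s)} + \sum_{k=1}^K \expect{Q_k(\tau)}\left(\expect{y_k^*(s)} - c_k\right) \]
This is true for every $s$. Averaging over $s \in \{0, \ldots, n-1\}$ shows that it is also at most:
\begin{equation} \label{eq:average}
V\overline{y}_0^*(n) + \sum_{k=1}^K \expect{Q_k(\tau)}\left(\overline{y}_k^*(n) - c_k\right)
\end{equation}
Let $n\rightarrow\infty$ with $\tau$ fixed. By \eqref{eq:p2} and $\expect{Q_k(\tau)} \geq 0$, each term of the sum has $\limsup$ at most zero. This leaves the upper bound $V\limsup_{n\rightarrow\infty}\overline{y}_0^*(n)$, whose infimum over feasible algorithms is $Vy_0^{opt}$.
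\end{IEEEproof}

\subsection{Lyapunov drift with a movable center}

Let $\lambda \in \mathbb{R}^K$ be any fixed vector with non-negative entries, and center the Lyapunov function at $V\lambda$:
\[ L(t) = \tfrac{1}{2}\norm{Q(t) - V\lambda}^2 \]
Replacing a negative number by zero cannot move it away from a non-negative number. Thus, \eqref{eq:update} implies:
\begin{equation} \label{eq:closer}
|Q_k(\tau+1) - V\lambda_k| \leq |Q_k(\tau) - V\lambda_k + u_k(\tau)|
\end{equation}
Square this, sum over $k$, and divide by $2$:
\[ L(\tau+1) - L(\tau) \leq \tfrac{1}{2}\norm{u(\tau)}^2 + (Q(\tau) - V\lambda)\cdot u(\tau) \]
Now add $V(y_0(\tau) + \lambda\cdot u(\tau))$ to each side and take expectations. By \eqref{eq:B} and Lemma \ref{lem:compare}:
\begin{multline*}
\expect{L(\tau+1) - L(\tau)} + V\expect{y_0(\tau) + \lambda\cdot u(\tau)} \\
\leq B + Vy_0^{opt}
\end{multline*}
Sum over $\tau \in \{0, \ldots, t-1\}$ and divide by $Vt$. Since $L(t) \geq 0$ and $L(0) = V^2\norm{\lambda}^2/2$, the result is:
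\begin{equation} \label{eq:main}
\overline{y}_0(t) + \lambda\cdot\overline{u}(t) \leq y_0^{opt} + \frac{B}{V} + \frac{V\norm{\lambda}^2}{2t}
\end{equation}
The algorithm does not depend on $\lambda$, so \eqref{eq:main} holds for all $\lambda \geq 0$ and all $t>0$ at once.

\section{Convergence time}

\subsection{The Lagrange multiplier assumption}

Let $\script{R}$ be the set of all expectations of one-slot decisions, that is, of random vectors chosen in $\script{Y}(\omega)$ when $\omega$ is distributed as $\omega(0)$. As in \cite{neely}, a \emph{Lagrange multiplier vector} is a non-negative vector $\mu = (\mu_1, \ldots, \mu_K)$ such that:\footnote{The condition is stated in \cite{neely} over the closure of $\script{R}$, which is equivalent by continuity.}
\begin{equation} \label{eq:lm}
r_0 + \sum_{k=1}^K \mu_k(r_k - c_k) \geq y_0^{opt} \:\: \forall (r_0, \ldots, r_K) \in \script{R}
\end{equation}
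Each vector $\expect{y(\tau)}$ lies in $\script{R}$ by definition. Averaging the corresponding inequalities \eqref{eq:lm} over $\tau \in \{0, \ldots, t-1\}$ gives:
\begin{equation} \label{eq:lower}
\overline{y}_0(t) + \mu\cdot\overline{u}(t) \geq y_0^{opt}
\end{equation}

\subsection{Bounding the objective and the violations} \label{section:violations}

Let $e_k$ be the $k$th unit vector of $\mathbb{R}^K$. It remains only to choose $\lambda$.

\begin{thm}[Neely \cite{neely}] \label{thm:main}
Suppose \eqref{eq:p1}-\eqref{eq:p3} is feasible and has a Lagrange multiplier vector $\mu$. For any $\epsilon>0$, the drift-plus-penalty algorithm with $V=1/\epsilon$ satisfies, for all $t \geq 1/\epsilon^2$ and all $k \in \{1, \ldots, K\}$:
\begin{eqnarray}
\overline{y}_0(t) &\leq& y_0^{opt} + B\epsilon \label{eq:thm1} \\
\overline{y}_k(t) &\leq& c_k + \left(B + \tfrac{1}{2}\norm{\mu + e_k}^2\right)\epsilon \label{eq:thm2}
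\end{eqnarray}
\end{thm}

\begin{IEEEproof}
Setting $\lambda=0$ in \eqref{eq:main} gives \eqref{eq:thm1}. Setting $\lambda = \mu + e_k$ in \eqref{eq:main} and subtracting \eqref{eq:lower} gives:
\[ \overline{y}_k(t) - c_k \leq \frac{B}{V} + \frac{V\norm{\mu+e_k}^2}{2t} \]
This implies \eqref{eq:thm2}, because $1/V = \epsilon$ and $V/t \leq \epsilon$.
\end{IEEEproof}

This completes the proof of \eqref{eq:goal1}-\eqref{eq:goal2}. The rest of the paper records further consequences of the same argument.

\subsection{An explicit bound for all times} \label{section:explicit}

Fix any $V>0$ and $t>0$. Use $\lambda = \mu + \theta e_k$ with $\theta>0$ in \eqref{eq:main}, subtract \eqref{eq:lower}, and divide by $\theta$:
\[ \overline{y}_k(t) - c_k \leq \frac{V\mu_k}{t} + \frac{V^2\norm{\mu}^2 + 2Bt}{2tV\theta} + \frac{V\theta}{2t} \]
Taking the infimum over $\theta$ gives:
\begin{equation} \label{eq:explicit}
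\overline{y}_k(t) \leq c_k + \frac{V\mu_k + \sqrt{V^2\norm{\mu}^2 + 2Bt}}{t}
\end{equation}
This is the violation bound of \cite{neely}, with $V\mu_k$ in place of $V\norm{\mu}$ in the first term. The error vanishes as $t \rightarrow\infty$, so the algorithm meets the constraints \eqref{eq:p2} exactly for every $V>0$.

\section{Equality constraints} \label{section:equality}

Suppose that, for $k$ in some set $\script{E} \subseteq \{1, \ldots, K\}$, the constraint \eqref{eq:p2} is changed to $\lim_{t\rightarrow\infty}\overline{y}_k(t) = c_k$. Assume the new problem is feasible, and let $y_0^{opt}$ be its optimal value. The algorithm of \cite{sno}\cite{neely} then uses:
\[ Q_k(t+1) = Q_k(t) + u_k(t) \:\: \forall k \in \script{E} \]
and is otherwise unchanged. Assume \eqref{eq:lm} holds, where $\mu_k$ may now have either sign for $k \in \script{E}$.

Signs were used in only two places. In \eqref{eq:average}, a term with $k \in \script{E}$ now tends to zero whatever the sign of $\expect{Q_k(\tau)}$, so Lemma \ref{lem:compare} still holds. In \eqref{eq:closer}, an index $k \in \script{E}$ gives equality for every real $\lambda_k$. Hence, \eqref{eq:main} holds with no sign restriction on these entries of $\lambda$, and Theorem \ref{thm:main} follows as before. For $k \in \script{E}$, both choices $\lambda = \mu \pm e_k$ are allowed. With $V=1/\epsilon$ and $t \geq 1/\epsilon^2$, they give:
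\[ |\overline{y}_k(t) - c_k| \leq \left(B + \tfrac{1}{2}(\norm{\mu}+1)^2\right)\epsilon \:\: \forall k \in \script{E} \]

\section{Convex programs} \label{section:convex}

Let $f, g_1, \ldots, g_K$ be continuous convex functions on a compact convex set $\script{X} \subseteq \mathbb{R}^N$. Suppose $x^*$ minimizes $f(x)$ over $x \in \script{X}$ subject to $g_k(x) \leq c_k$ for all $k$, and suppose some $\mu \geq 0$ satisfies:
\begin{equation} \label{eq:cp-lm}
f(x) + \sum_{k=1}^K\mu_k(g_k(x) - c_k) \geq f(x^*) \:\: \forall x \in \script{X}
\end{equation}
On each slot, let the controller pick $x(t) \in \script{X}$ and set $y(t) = (f(x(t)), g_1(x(t)), \ldots, g_K(x(t)))$. Always picking $x^*$ is feasible, so $y_0^{opt} \leq f(x^*)$. Averaging \eqref{eq:cp-lm} along any feasible algorithm and taking a $\limsup$ gives the reverse inequality. Thus $y_0^{opt} = f(x^*)$, and taking expectations in \eqref{eq:cp-lm} gives \eqref{eq:lm}.

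Now run drift-plus-penalty with $V=1/\epsilon$ and deterministic tie breaking. The average $\overline{x}(t) = \frac{1}{t}\sum_{\tau=0}^{t-1}x(\tau)$ lies in $\script{X}$. By convexity and Theorem \ref{thm:main}, for all $t \geq 1/\epsilon^2$ and all $k \in \{1, \ldots, K\}$:
\begin{align*}
f(\overline{x}(t)) &\leq \overline{y}_0(t) \leq f(x^*) + B\epsilon \\
g_k(\overline{x}(t)) &\leq \overline{y}_k(t) \leq c_k + \left(B + \tfrac{1}{2}\norm{\mu+e_k}^2\right)\epsilon
\end{align*}

\section{Conclusions}

The $O(1/\epsilon^2)$ convergence time of drift-plus-penalty follows from one comparison and one telescoping sum. The comparison runs a feasible algorithm on reversed events, and so needs only the definition of $y_0^{opt}$. The telescoping sum bounds the objective when the Lyapunov function is centered at the origin, and bounds the $k$th constraint when it is centered at $V(\mu+e_k)$. The same argument covers equality constraints and convex programs.

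\end{document}
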